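# On Blackbox Backpropagation and Hidden Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A blackbox with Jacobian $J$ supplies forward products $Jd$, whereas backpropagation needs $J^Tp$. Two shortcuts are known: sensing a structured $J$, and using a symmetry such as $J^T=J$. We prove that for every centrally symmetric convex prior, cheap backpropagation reduces to a combination of the two. Suppose some procedure, however adaptive and nonlinear, computes $J^Tp$ to worst-case error $\epsilon$ from $k$ calls with noise $\eta$. Then $\mathrm{poly}(k,1/\eta,1/\epsilon,\log n)$ calls suffice to find an identity $J^T\approx\sum_{i\le r}A_iJB_i+D$, with $r=O(k^2\log n/(\eta\epsilon)^2)$ terms and normalized Frobenius error $O(\epsilon\log(k/\eta))$. For exact noiseless procedures, the identity is exact and $r=k$. For Gaussian priors, a convex program matches all adaptive procedures with a logarithmic overhead in calls at bounded signal-to-noise ratio, and this logarithm is necessary.

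## 1 Introduction

Reverse mode differentiation asks each node of a computation graph to map an incoming gradient $p$ to $J^Tp$, where $J\in\mathbb R^{m\times n}$ is the Jacobian of the node. A simulator or a physical device can only be run forward. A finite difference along a direction $d$, which we refer to as a *call*, returns $Jd$ plus an error. Without prior knowledge, one backward step takes $n$ calls.

Choromanski and Sindhwani [1] proposed encoding prior knowledge as a convex set $\mathcal C\ni J$, and exhibited two ways of saving calls. The first is *sensing*: if $\mathcal C$ has few degrees of freedom, recover $J$ and transpose it. The second appears there as a brief example: if $J$ is *symmetric*, the single call $d=p$ suffices, although $J$ remains almost entirely unknown. Backpropagation can thus be far cheaper than recovery. Which priors make it cheap, and is there a third mechanism?

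Each mechanism has its own literature. Sensing runs from graph coloring [2] to recent query bounds for structured matrices [3, 4]. Symmetry underlies the training of physical systems, where a relation $J^T=SJS^{-1}$ has recently been shown to be sufficient for computing gradients on the device [5, 6, 7]. On the negative side, [8, 9] give obstructions to particular tasks when the transpose is unavailable. To our knowledge, no converse to the sufficient conditions was known, even for linear priors and noiseless calls.

**Technical Preview, Contributions and Outline:** We prove such a converse in three settings.

- In §2: Exact backpropagation with $k$ calls forces an identity $J^T=\sum_{i\le k}A_iJB_i+D$ on the whole prior, where $D$ is read off from $k$ fixed calls. This characterizes the number of calls within a factor of two.
- In §3: Our main result extends this to approximate procedures under adversarial noise. It covers every centrally symmetric convex prior, including $l_1$ and nuclear norm constraints. After a short calibration, the backward pass becomes a fixed linear circuit.
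- In §4: For Gaussian priors, a semidefinite program bounds the error of every procedure from below and constructs a nearly optimal one.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. Mutual information is $I(\cdot\,;\cdot)$. Logarithms are natural unless indicated.

## 2 The Link between Backpropagation and Symmetry

Suppose $J$ is a $2\times2$ array of symmetric blocks. With $E_{ij}$ denoting the $2\times 2$ matrix units,
$$J^T=\sum_{i,j}(E_{ij}\otimes I)\,J\,(E_{ij}\otimes I),$$
so four calls give $J^Tp$. Recovery needs at least $n/2$ calls, by counting dimensions. No single relation $J^T=SJS^{-1}$ holds on this family, since conjugation preserves the order of products of the matrices $E_{ij}\otimes I$ and transposition reverses it. A converse must therefore allow sums. It needs nothing more, apart from sensing.

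**Theorem 2.1.** *Let $\mathcal C=-\mathcal C\subseteq\mathbb R^{m\times n}$ be convex. Suppose a deterministic adaptive procedure computes $J^Tp$ exactly from $k$ noiseless calls, for all $p$ and all $J\in\mathcal C$. Then there are matrices $A_i,B_i$, vectors $v_i$ and a linear map $D$ such that*
$$J^T=\sum_{i=1}^kA_iJB_i+D(Jv_1,\dots,Jv_k)\qquad\text{for all }J\in\mathcal C.$$
*Conversely, such an identity gives a procedure with $2k$ calls.*

*Proof.* Fix $p$, and let $v_1,\dots,v_k$ be the directions used when $J=0$. If $J\in\operatorname{span}\mathcal C$ annihilates them, a small multiple of $J$ lies in $\mathcal C$ and gives the same transcript as $0$. Hence $J^Tp=0$. By linear algebra there are matrices $A_i$ with
$$J^Tp=\sum_iA_iJv_i\qquad\text{for all }J\in\operatorname{span}\mathcal C.\tag{1}$$
The tuples $(p,(A_i),(v_i))$ satisfying (1) form an algebraic set projecting onto $\mathbb R^m$. Such a projection has a semialgebraic section, and a semialgebraic map is $C^1$ on a dense open set [10]. Differentiating (1) along the section, at a point $p_0$ of that set and in a direction $q$, gives
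$$J^Tq=\sum_iA_i(p_0)\,J\,\partial_qv_i(p_0)+\sum_i\partial_qA_i(p_0)\,Jv_i(p_0).$$
Both sums are linear in $q$, so this is the required identity. For the converse, call at $B_ip$ and at $v_i$. ∎

This argument does not survive approximation. An approximate procedure may quantize or hash $p$, so that its derivative carries no information. Its decoder may also be nonlinear, as in compressed sensing. Linear decoders are known to be nearly optimal for special classes of convex sets [11], but they fail for $l_1$ balls. We now overcome both difficulties.

## 3 Sensing and Transposition of Structured Jacobians

In this section $\mathcal C=-\mathcal C\subseteq\mathbb R^{n\times n}$ is compact and convex, scaled so that $\|J\|\le1$ on $\mathcal C$. A call has *noise level* $\eta$ if it returns $Jd+e$ for an arbitrary $e$ with $\|e\|\le\eta\|d\|$.

**Definition 3.1.** A *$(k,\eta,\epsilon)$-procedure* is a deterministic adaptive algorithm that makes $k$ calls at noise level $\eta$. For every $p$ and every $J\in\mathcal C$, it outputs a vector within $\epsilon\|p\|$ of $J^Tp$.

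No smoothness or efficiency is assumed. A randomized method whose guarantee holds uniformly, with positive probability over its coins, is covered by fixing the coins.

A *scheme of length $r$* is a tuple $S=(A_1,\dots,A_r,B_1,\dots,B_r,D)$ of $n\times n$ matrices. Its error at $J$ is
$$\operatorname{err}(J,S)=\frac1{\sqrt n}\Big\|J^T-\sum_{i=1}^rA_iJB_i-D\Big\|_F .$$
A *batch* is a finite set of schemes sharing $B_1,\dots,B_r$.

### 3.1 The `mirror` Algorithm

The algorithm takes a prior and a $(k,\eta,\epsilon)$-procedure for it. It has three steps.

- `Compile`: Without calling the blackbox, convert the procedure into a collection of batches (§A.4).
- `Calibrate`: Choose a few batches at random. For a few Gaussian vectors $g$, estimate $J^Tg$ with the given procedure and call the blackbox at each $B_ig$. Keep the scheme that fits best (§A.5).
- `Backpropagate`: Given $p$, call at $B_1p,\dots,B_rp$ to obtain $y_1,\dots,y_r$. Return $\sum_iA_iy_i+Dp$.

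### 3.2 Theoretical Guarantees

Let $1\le k\le n$ and $0<\eta,\epsilon\le\frac12$. Put $\ell=\lceil\log_2(k/\eta)\rceil$. We write $\mathrm{poly}$ for any quantity bounded by a universal power of $k\log(2n)/(\eta\epsilon)$.

**Theorem 3.2.** *Suppose $\mathcal C$ admits a $(k,\eta,\epsilon)$-procedure. Then there is a list of at most $\exp(\mathrm{poly}\cdot n)$ schemes, each of length*
$$r=O\Big(\frac{k^2\log(2n)}{\eta^2\epsilon^2}\Big)$$
*and with all matrices of spectral norm at most $\mathrm{poly}$, such that:*

1. *Every $J\in\mathcal C$ has a scheme $S$ in the list with $\operatorname{err}(J,S)=O(\ell\epsilon)$.*
2. *For every $J\in\mathcal C$ and $\delta\in(0,1)$, `Calibrate` finds such a scheme with probability at least $1-\delta$. It uses $\mathrm{poly}\cdot\log^2(2/\delta)$ calls at noise level $1/\mathrm{poly}$.*
3. *With this scheme and noise level, `Backpropagate` has root mean square error $O(\ell\epsilon)\sqrt{\mathbb E\|p\|^2}$ for every random $p$ with $\mathbb Epp^T$ proportional to $I$.*

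The proof is in Appendix A. The size of the list is the point of part 1. Each $J$ trivially satisfies an identity with $D=J^T$, but naming that identity can take of order $n^2$ bits. Here $\mathrm{poly}\cdot n$ bits suffice, which is the information in $\mathrm{poly}$ calls. Everything that these calls leave unknown is transposed by a symmetry.

The proof has three parts. First, any nonlinear choice of directions splits into a symmetry term and a sensing term. Second, linear decoders are nearly optimal on every symmetric convex set, provided their error is tested against a Gaussian vector. Third, after conditioning on $\mathrm{poly}\cdot n$ bits about $J$, the current residual is itself nearly Gaussian. It can then serve as the test vector, and this lets us reduce the residual repeatedly.

The theorem is informative when $k/(\eta\epsilon)$ is below a small power of $n$. It bounds calls, not computation. It turns a worst-case guarantee in $p$ into an average one at a lower noise level, so it is not an exact equivalence. The next section gives a two-sided and efficient result for Gaussian priors.

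## 4 Nearly Optimal Backpropagation via Convex Optimization

Let $J\in\mathbb R^{m\times n}$ be centered Gaussian with any known covariance. Let $p=\Theta g$, where $\Theta$ is a known injective matrix and $g$ is an independent standard Gaussian vector. A call now returns $Jd+\sigma\|d\|z$, with $\sigma>0$ and fresh standard Gaussian $z$. Let $\mathrm{OPT}(k)$ be the least mean squared error for $J^Tp$ over all randomized adaptive procedures with $k$ calls. The signal-to-noise ratio of a single coordinate is
$$\kappa=\sigma^{-2}\max_{\|a\|=\|b\|=1}\mathbb E(a^TJb)^2 .$$

For a linear map $\Phi$ between matrix spaces, define
$$\|\Phi\|_{\rm sym}=\min\Big\{\sum_s\|A_s\|_F\|B_s\|_F:\ \Phi(J)=\sum_sA_sJB_s\Big\},$$
$$\|\Phi\|_{\rm sen}=\min\Big\{\sum_s\|M_s\|_F\|w_s\|:\ \Phi(J)=\sum_sM_s(Jw_s)\Big\},$$
where each $M_s$ is a linear map from vectors to matrices. Both are nuclear norms of flattenings of the coefficient tensor of $\Phi$. The following is therefore a semidefinite program of size polynomial in $m$ and $n$:
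$$\mathrm{Val}(t)=\min_{\Phi,\Psi}\ \mathbb E\|J^T\Theta-\Phi(J)-\Psi(J)\|_F^2+\frac{\sigma^2}{t}\big(\|\Phi\|_{\rm sym}^2+\|\Psi\|_{\rm sen}^2\big).$$

Call a procedure *simple* if each of its directions is either a vector $w$ or of the form $Bp$, with $w$ and $B$ chosen in advance, possibly at random.

**Theorem 4.1.** *Let $c=2\log(en(m+1))$. Then $\mathrm{Val}(ck)\le\mathrm{OPT}(k)$. Moreover, a minimizer for $\mathrm{Val}(t)$ yields a simple procedure with a linear decoder, $2\lceil(1+\kappa)t\rceil$ calls, and mean squared error at most $\mathrm{Val}(t)$.*

In particular, $O((1+\kappa)k\log(2mn))$ simple calls do at least as well as any $k$ calls. The logarithm cannot be removed.

**Proposition 4.2.** *There are arbitrarily large instances with $\kappa\le1$ on which every simple procedure, with any decoder, needs $\Omega(\log mn)$ calls to reach error $\mathrm{OPT}(1)$.*

Both proofs are in Appendix B.

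## Appendix A: Proof of Theorem 3.2

We use three published inequalities. Here $\gamma$ is the standard Gaussian measure.

**Matrix Gaussian series [13].** Let $G$ be a $d_1\times d_2$ centered Gaussian matrix with $\mathbb EGG^T\preceq I$ and $\mathbb EG^TG\preceq I$. Then $\Pr(\|G\|\ge t)\le(d_1+d_2)e^{-t^2/2}$. Consequently $\mathbb E\|G\|^2\le2\log(e(d_1+d_2))$.

**HSI inequality [16].** Let $U$ be centered, with law $\nu$ of smooth density. Suppose $\tau$ is a Stein kernel, meaning that $\mathbb E\langle U,\nabla\varphi(U)\rangle=\mathbb E\langle\tau(U),\nabla^2\varphi(U)\rangle$ for all test functions $\varphi$. Put $\mathsf S^2=\mathbb E\|\tau(U)-I\|_F^2$ and $\mathsf F=\mathbb E\|\nabla\log\frac{d\nu}{d\gamma}(U)\|^2$. Then
$$\mathrm{KL}(\nu\|\gamma)\le\tfrac12\mathsf S^2\log(1+\mathsf F/\mathsf S^2)\le\tfrac12\mathsf S\sqrt{\mathsf F}.$$

**Transport inequality [17].** $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$.

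### A.1 Splitting the directions

The following lemma is a dual form of the noncommutative Khintchine inequality [12]. Its two terms will become symmetry and sensing.

**Lemma A.1.** *Let $p\sim N(0,I_m)$, and let $v\in\mathbb R^N$ be jointly distributed with $p$, with $\|v\|\le1$. Then $vp^T=B+WZ$, where $W$ is a deterministic $N\times N$ matrix, $B$ and $Z$ are functions of $(v,p)$, and*
$$\mathbb E\|B\|_F^2+\|W\|_F^2\le2\log(eN(m+1)),\qquad\mathbb E\langle Z,X\rangle^2\le\|X\|_F^2\ \text{ for all }X.$$

*Proof.* Identify $N\times m$ matrices with $\mathbb R^N\otimes\mathbb R^m$, and let $\Omega$ be the second moment matrix of $v\otimes p$. Consider
$$\min\{\operatorname{tr}Q+\operatorname{tr}Y:\ Q\succeq0,\ Y\succeq0,\ Q\otimes I+Y\succeq\Omega\}.$$
This program is strictly feasible. Its value is the maximum of $\langle\Omega,X\rangle$ over $0\preceq X\preceq I$ whose partial trace over $\mathbb R^m$ is at most $I$.

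Diagonalizing such an $X$ gives pairwise orthogonal matrices $X_1,\dots,X_{Nm}$ with $\|X_s\|_F\le1$ and $\sum_sX_sX_s^T\preceq I$. For $G=[X_1p,\dots,X_{Nm}p]$,
$$\langle\Omega,X\rangle=\mathbb E\sum_s(v^TX_sp)^2\le\mathbb E\|G\|^2 .$$
The two conditions on the $X_s$ say that $\mathbb EG^TG\preceq I$ and $\mathbb EGG^T\preceq I$. So the value is at most $2\log(eN(m+1))$.

Take optimal $Q,Y$. Put $\Sigma=Q\otimes I+Y$ and $\zeta=\Sigma^+(v\otimes p)$. Since $\Omega\preceq\Sigma$, we have $v\otimes p=\Sigma\zeta$ almost surely, and $\mathbb E\zeta\zeta^T\preceq\Sigma^+$. Set $B=Y\zeta$, $W=Q^{1/2}$ and $Z=(Q^{1/2}\otimes I)\zeta$. Both claims follow because $T^{1/2}\Sigma^+T^{1/2}\preceq I$ whenever $0\preceq T\preceq\Sigma$. ∎

For a random matrix $A$ on the same probability space, define the bilinear map $M_A(\xi,y)=\mathbb E[Ay\,\xi^TZ]$. For fixed $J$ and $y$,
$$\mathbb E[AJWZ]=\sum_jM_A(e_j,JWe_j),\qquad\sum_j\|M_A(e_j,y)\|_F^2\le\mathbb E\|Ay\|^2.\tag{2}$$
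The inequality is Bessel's inequality for the entries of $Z$.

### A.2 Linear decoders against Gaussian tests

Fix a unit vector $u$. Run the procedure on input $u$, answering every call with $0$. Normalize its $k$ directions to unit length, replacing any zero direction by an arbitrary unit vector. Stack them into $v(u)\in\mathbb R^{nk}$. Write $\tilde J=I_k\otimes J$.

If $\Delta\in\mathcal C$ and $\|\tilde\Delta v(u)\|\le\eta$, the zero answers are legal for both $\Delta$ and $-\Delta$. Hence $\|\Delta^Tu\|\le\epsilon$. By homogeneity,
$$\|\Delta^Tu\|\le\epsilon\max\big(\|\Delta\|_{\mathcal C},\ \|\tilde\Delta v(u)\|/\eta\big)\quad\text{on }\operatorname{span}\mathcal C,\tag{3}$$
where $\|\cdot\|_{\mathcal C}$ is the norm with unit ball $\mathcal C$. This step and the use of Hahn–Banach below are classical [14]. The extraction of the linear part adapts Pisier's $K$-convexity argument [15].

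**Lemma A.2.** *For every unit $u$ and $\Gamma\succ0$ there is $A\in\mathbb R^{n\times nk}$ with $\|A\|\le1/\eta$ and*
$$\mathbb E_{x\sim N(0,\Gamma)}\sup_{\Delta\in\mathcal C}\langle x,\ \Delta^Tu-A\tilde\Delta v(u)\rangle\le10\ell\epsilon\sqrt{\operatorname{tr}\Gamma}.$$

*Proof.* Put $s=\sqrt{\operatorname{tr}\Gamma}$ and $v=v(u)$. Define the seminorm
$$h(x,b)=\sup_{\Delta\in\mathcal C}\big[\langle x,\Delta^Tu\rangle-\langle b,\tilde\Delta v\rangle/\eta\big]\le\|x\|+\sqrt k\,\|b\|/\eta .$$
Give $\operatorname{span}\mathcal C\oplus\mathbb R^{nk}$ the maximum of the two norms. By (3), the functional $(\Delta,\tilde\Delta v/\eta)\mapsto\langle x,\Delta^Tu\rangle$, defined on a subspace, has norm at most $\epsilon\|x\|$. Its Hahn–Banach extension provides $b$ with $h(x,b)+\|b\|\le\epsilon\|x\|$.

To make the choice Lipschitz, let $(x',b(x))$ minimize
$$h(x',b)+\frac{\|x-x'\|^2+\|b\|^2}{\epsilon s}.$$
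This is a proximal map evaluated at $(x,0)$, so $b(\cdot)$ is 1-Lipschitz. The minimum is at most $\epsilon\|x\|+\epsilon\|x\|^2/s$, whose mean is at most $2\epsilon s$. Since $h(x,b)\le h(x',b)+\|x-x'\|$, we obtain
$$\mathbb E\|b(x)\|^2\le2\epsilon^2s^2,\qquad\mathbb Eh(x,b(x))\le4\epsilon s .$$

Bernstein's inequality gives $|q'(0)|\le2\ell\max_{[-1/2,1/2]}|q|$ for polynomials $q$ of degree at most $\ell$. By duality, there is a signed measure $\omega$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, with $\int t^jd\omega=\mathbf 1_{j=1}$ for $0\le j\le\ell$. Its higher moments are at most $\ell2^{-\ell}$ in absolute value.

Let $U_t\varphi(x)=\mathbb E\varphi(tx+\sqrt{1-t^2}\,x'')$, where $x''$ is an independent copy of $x$. This operator multiplies the Hermite component of degree $j$ by $t^j$. Put $\bar b=\int U_tb\,d\omega$. The operator $\int U_t\,d\omega$ fixes the function $x\mapsto x$, so Jensen's inequality gives $\mathbb Eh(x,\bar b(x))\le8\ell\epsilon s$.

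The component of $b$ of degree one is $b_1(x)=(\mathbb E\nabla b)x$, and
$$\|\bar b-b_1\|_{L^2}\le\sqrt2\,\ell2^{-\ell}\epsilon s.$$
As $2^{-\ell}\le\eta/k$, it follows that $\mathbb Eh(x,b_1(x))\le10\ell\epsilon s$. Take $A=(\mathbb E\nabla b)^T/\eta$. ∎

### A.3 A short label makes the decoder linear

If $n<2/\epsilon^2$, Theorem 3.2 is immediate: take $A_i=B_i=0$, let $D$ range over a net, and calibrate with $n$ coordinate calls. Assume from now on that $n\ge2/\epsilon^2$.

Fix a finite $\epsilon$-net of the unit sphere. For $p\sim N(0,I_n)$, let $u=u(p)$ be the net point nearest to $p/\|p\|$, and let $v=v(u)$. Since $\mathbb E(\|p\|-\sqrt n)^2\le2$,
$$\mathbb E\|p-\sqrt n\,u\|^2\le4\epsilon^2n.\tag{4}$$
Applying Lemma A.1 to $v/\sqrt k$ and rescaling gives
$$\sqrt n\,vp^T=B(p)+WZ(p),\qquad\mathbb E\|B\|_F^2+\|W\|_F^2\le ckn,\qquad c=O(\log 2n).$$

A *decoder* $A$ assigns to each net point a matrix $A(u)\in\mathbb R^{n\times nk}$ with $\|A(u)\|\le1/\eta$. Decoders form a compact convex set. Define
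$$\Phi_A(J)=\mathbb E_p[A(u)\tilde JB],\qquad\Psi_A(J)=\mathbb E_p[A(u)\tilde JWZ].$$
Their sum is $\sqrt n\,\mathbb E_p[A(u)\tilde Jvp^T]$.

Let $P$ be the spectral projection of $\mathbb EB^TB$ onto eigenvalues at most $ck/\epsilon^2$. Its corank is at most $\epsilon^2n$. Put
$$H_A(J)=(J^T-\Phi_A(J))P.$$
This is linear in $J$ and affine in $A$. For $J\in\mathcal C$,
$$\|H_A(J)\|\le K:=1+\sqrt{ck}/(\eta\epsilon).$$

**Lemma A.3.** *Let $J$ have any finitely supported law on $\mathcal C$. There is a random label $L$ with $I(J;L)\le\mathrm{poly}\cdot n$, and a decoder $A$ depending only on $L$, such that*
$$\rho(L,A):=\mathbb E\big\|H_A(J-\mathbb E[J\mid L])\big\|_F^2\le(100\ell\epsilon)^2n.$$

*Proof.* Start with a constant label and $A=0$, for which $\rho\le n$. We describe a round that starts from a pair $(L_0,A)$ and adds $\mathrm{poly}\cdot n$ to the mutual information. It either reaches the target or lowers $\rho$ by $n/\mathrm{poly}$. At most $\mathrm{poly}$ rounds are then needed. A parameter $\beta\in(0,1)$ is fixed in Step 5, and the factors $\mathrm{poly}$ in Steps 1–4 do not depend on it.

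*Step 1: refining the label.* This is a pinning argument in the manner of [18, 19]. Let $H=H_A(J)$. An *observation* is
$$O=(p,\ Hp+\epsilon z,\ \xi,\ \tilde JW\xi+z'),$$
with fresh standard Gaussian $p,z,\xi,z'$. Observations serve only to define the label, and the algorithm never makes them.

Comparison with pure noise shows that one observation adds mutual information at most
$$\frac{\mathbb E\|Hp\|^2}{2\epsilon^2}+\frac{\mathbb E\|\tilde JW\xi\|^2}{2}\le\mathrm{poly}\cdot n,$$
given $L_0$ and any earlier observations.

The pair $X=(H,HH^T)$ has $\|X\|_F^2\le2K^4n$. The martingale $\mathbb E[X\mid L_0,O_1,\dots,O_t]$ has orthogonal increments. So for some $t<\lceil2K^4/\beta^2\rceil$, the label $L=(L_0,O_1,\dots,O_t)$ and the next observation $O$ satisfy
$$\mathbb E\big\|\mathbb E[X\mid L,O]-\mathbb E[X\mid L]\big\|_F^2\le\beta^2n.\tag{5}$$
From here on, $p,z,\xi,z'$ are those of $O$. They are independent of $(J,L)$. Put
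$$\Delta=J-\mathbb E[J\mid L]\in2\mathcal C,\qquad R=H_A(\Delta)=H-\mathbb E[H\mid L],\qquad\rho=\mathbb E\|R\|_F^2 .$$
Conditioning reduces variance, so $\rho\le\rho(L_0,A)$. If $\rho\le(100\ell\epsilon)^2n$, we stop. Assume otherwise.

*Step 2: the residual is nearly Gaussian, even given $p$.* Define
$$x=Rp+\epsilon z,\qquad\Gamma=\mathbb E[RR^T\mid L]+\epsilon^2I,\qquad U=(p,\Gamma^{-1/2}x).$$
Then $U$ is a function of $(L,O)$. Given $(J,L)$, it is centered Gaussian with covariance
$$T=\begin{pmatrix}I&R^T\Gamma^{-1/2}\\ \Gamma^{-1/2}R&\Gamma^{-1/2}(RR^T+\epsilon^2I)\Gamma^{-1/2}\end{pmatrix},\qquad\mathbb E[T\mid L]=I.$$
We have $\|R\|\le2K$ and $\epsilon^2I\preceq\Gamma\preceq(4K^2+1)I$. So the linear map $(p,z)\mapsto U$ and its inverse have norm at most $\mathrm{poly}$, and therefore so do $T$ and $T^{-1}$.

Given $L$, the law of $U$ is a finite Gaussian mixture. By Gaussian integration by parts, $\mathbb E[T\mid L,U]$ is a Stein kernel for it. For fixed $L$, the matrix $T$ is an affine function of $X$, with Lipschitz constant $\mathrm{poly}$ in Frobenius norm. Thus (5) and Jensen's inequality give $\mathbb E\mathsf S^2\le\mathrm{poly}\cdot\beta^2n$.

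The score relative to $\gamma$ is $\mathbb E[(I-T^{-1})U\mid L,U]$, so $\mathsf F\le\mathrm{poly}\cdot n$. The HSI inequality and the chain rule for relative entropy now yield
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(x\mid L,p)\,\big\|\,N(0,\Gamma)\big)\le\mathrm{poly}\cdot\beta n.\tag{6}$$

*Step 3: a new decoder.* Apply Lemma A.2 with this $\Gamma$ at every net point. We obtain a decoder $A'$ depending only on $L$. It can be chosen measurably, as a minimizer of a continuous function on a compact set. Given $(L,p)$, the function
$$f(y)=\sup_{\Delta'\in\mathcal C}\langle y,\ \Delta'^Tu-A'(u)\tilde\Delta'v\rangle$$
is $(1+\sqrt k/\eta)$-Lipschitz. Also $\mathbb E\operatorname{tr}\Gamma=\mathbb E\|x\|^2=\rho+\epsilon^2n$. Lemma A.2, (6) and the transport inequality give
$$\mathbb Ef(x)\le10\ell\epsilon\sqrt{\rho+\epsilon^2n}+\mathrm{poly}\cdot\sqrt{\beta n}.$$
Using $\Delta\in2\mathcal C$, then (4), and finally $\rho>(100\ell\epsilon)^2n$, we get
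$$\begin{aligned}\mathbb E\langle x,\ \Delta^Tp-\sqrt nA'(u)\tilde\Delta v\rangle&\le2\sqrt n\,\mathbb Ef(x)+4\epsilon\sqrt{n(\rho+\epsilon^2n)}\\&\le\rho/4+\mathrm{poly}\cdot\sqrt\beta\,n.\end{aligned}$$
Integrating out $p$ and $z$ turns the left side into $\mathbb E\langle R,\ \Delta^T-\Phi_{A'}(\Delta)-\Psi_{A'}(\Delta)\rangle$. Put $R'=H_{A'}(\Delta)$. Since $R=RP$,
$$\mathbb E\langle R,R'\rangle\le\rho/4+\mathrm{poly}\cdot\sqrt\beta\,n+\mathbb E\langle R,\Psi_{A'}(\Delta)\rangle.\tag{7}$$

*Step 4: the sensing term is negligible.* Let $Y=M_{A'}(\xi,\tilde\Delta W\xi+z')$, where $M_{A'}$ is formed with $L$ held fixed. Then $Y$ is a function of $(L,O)$. By (2), $\mathbb E[Y\mid J,L]=\Psi_{A'}(\Delta)$.

A Gaussian quadratic form has variance at most twice the squared Frobenius norm of its coefficient matrix. So (2) bounds the total conditional variance of $Y$ by
$$2\,\mathbb E_p\|A'(u)\tilde\Delta W\|_F^2+\mathbb E_p\|A'(u)\|_F^2\le\mathrm{poly}\cdot n.$$
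For the mean, Bessel's inequality gives $\|\Phi_{A'}(\Delta)+\Psi_{A'}(\Delta)\|_F\le2\sqrt{kn}/\eta$, while $\|\Phi_{A'}(\Delta)\|_F\le2\sqrt{ckn}/\eta$. Hence $\mathbb E\|Y\|_F^2\le\mathrm{poly}\cdot n$. By (5) and Cauchy–Schwarz,
$$\mathbb E\langle R,\Psi_{A'}(\Delta)\rangle=\mathbb E\langle R,Y\rangle=\mathbb E\big\langle\mathbb E[R\mid L,O],Y\big\rangle\le\mathrm{poly}\cdot\beta n.$$

*Step 5: descent.* Since $\rho\ge\epsilon^2n$, we can fix $\beta=1/\mathrm{poly}$ so that (7) gives $\mathbb E\langle R,R'\rangle\le\rho/2$. For $\theta=\rho/(32K^2n)\le1$,
$$\rho\big(L,(1-\theta)A+\theta A'\big)=\mathbb E\|R+\theta(R'-R)\|_F^2\le\rho-\theta\rho+16\theta^2K^2n=\rho-\frac{\rho^2}{64K^2n}.$$
This is a decrease of $n/\mathrm{poly}$, obtained with $\mathrm{poly}$ observations. ∎

### A.4 The `Compile` step

Say that a batch *covers* $J$ if one of its schemes has error at most $800\ell\epsilon$ at $J$.

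**Lemma A.4.** *For every finitely supported law $\mu$ on $\mathcal C$, some batch covers a set of $\mu$-mass at least $\frac12$. It has at most $\exp(\mathrm{poly}\cdot n)$ schemes, with lengths and norms as in Theorem 3.2.*

*Proof.* Take $L$ and $A=A_L$ from Lemma A.3. Put $D_L=H_A(\mathbb E[J\mid L])$, so that $\|D_L\|\le K$. Draw $q=\lceil ck/(\eta\epsilon)^2\rceil$ independent Gaussian vectors $p_i$. Then
$$\hat\Phi_L(J)=\frac1q\sum_{i=1}^qA_L(u(p_i))\,\tilde J\,B(p_i)$$
is unbiased for $\Phi_A(J)$, with total variance at most $ckn/(\eta^2q)\le\epsilon^2n$. By Markov's inequality, we can fix the $p_i$ so that
$$\mathbb E\|(J^T-\hat\Phi_L(J)-D_L)P\|_F^2\le3(10^4\ell^2+1)\epsilon^2n,\qquad\frac1q\sum_i\|B(p_i)\|_F^2\le3ckn.$$

Intersect the range of $P$ with the spectral subspace of $\frac1q\sum_iB(p_i)^TB(p_i)$ for eigenvalues at most $3ck/\epsilon^2$. Let $P'$ project onto this intersection. Its corank is at most $2\epsilon^2n$, and $\|B(p_i)P'\|\le\mathrm{poly}$.

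Written in $n\times n$ blocks, $\hat\Phi_L(J)P'+D_LP'$ is a scheme $S_L$ of length $r=qk$. Its matrices $B_i$ do not depend on $L$. Since $\|J^T(I-P')\|_F^2\le2\epsilon^2n$,
$$\mathbb E\operatorname{err}(J,S_L)^2\le(200\ell\epsilon)^2.$$

It remains to make the set of labels finite, which we do by Shannon's random coding argument. Let $\iota=\log(\Pr(J\mid L)/\mu(J))$ and $\lambda=16(I(J;L)+1)$. From $\Pr(\iota<-t)\le e^{-t}$ we get $\mathbb E\max(\iota,0)\le I(J;L)+1$. So the event
$$\{\iota\le\lambda\ \text{ and }\ \operatorname{err}(J,S_L)\le800\ell\epsilon\}$$
has probability at least $\frac78$. For a set of $J$ of mass at least $\frac34$, its conditional probability is at least $\frac12$.

For each such $J$, a label drawn from the marginal law of $L$ gives error at most $800\ell\epsilon$ with probability at least $e^{-\lambda}/2$. A batch formed from $\lceil4e^\lambda\rceil$ independent labels therefore covers expected mass at least $\frac34(1-e^{-2})>\frac12$. ∎

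For the schemes just constructed, $\operatorname{err}(\cdot,S)$ is $\mathrm{poly}$-Lipschitz in spectral norm. Choose a net $\mathcal N\subseteq\mathcal C$ such that passing to the nearest net point changes every error by at most $\epsilon$. We can arrange $\log|\mathcal N|\le\mathrm{poly}\cdot n^2$.

Only finitely many subsets of $\mathcal N$ can be covered, so the minimax theorem applies. With Lemma A.4, it gives a random batch that covers each $J\in\mathcal N$ with probability at least $\frac12$. By Hoeffding's inequality, there are $O(\log(2|\mathcal N|))$ batches such that each $J\in\mathcal N$ is covered by at least a third of them. These are the output of `Compile`. Their union is the list, which proves part 1.

### A.5 The `Calibrate` and `Backpropagate` steps

Choose the noise level $\eta'=1/\mathrm{poly}$ so that $\eta'\le\eta$ and $\eta'\sum_i\|A_i\|\|B_i\|\le\epsilon$ for every scheme in the list. Select $t=\lceil3\log(2/\delta)\rceil$ batches independently at random. With probability at least $1-\delta/2$, they contain a scheme of error at most $801\ell\epsilon$.

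Draw a standard Gaussian $G\in\mathbb R^{n\times M}$. For each column $g$, run the given procedure on $g$, and call at $B_ig$ for every $B_i$ in the selected batches. This takes $M(k+tr)$ calls. For any scheme $S$ in these batches, write $F_S=J^T-\sum_iA_iJB_i-D$. The responses determine an estimate of $F_SG$ with Frobenius error at most $2\epsilon\|G\|_F$. Keep the scheme whose estimate has the least Frobenius norm.

The function $G\mapsto\|F_SG\|_F$ is $\mathrm{poly}$-Lipschitz and has second moment $M\|F_S\|_F^2$. Take $M=\mathrm{poly}\cdot\log(2/\delta)$. Gaussian concentration and a union bound over the list show that, with probability at least $1-\delta/2$,
$$\|G\|_F\le2\sqrt{Mn},\qquad\Big|\frac{\|F_SG\|_F}{\sqrt{Mn}}-\operatorname{err}(J,S)\Big|\le\epsilon\quad\text{for all }S.$$
On this event every error is estimated within $5\epsilon$, whatever the noise. The scheme kept has error at most $801\ell\epsilon+10\epsilon$, which proves part 2.

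Finally, the output of `Backpropagate` is within $\|F_Sp\|+\epsilon\|p\|$ of $J^Tp$. For isotropic $p$ we have $\mathbb E\|F_Sp\|^2=\operatorname{err}(J,S)^2\,\mathbb E\|p\|^2$. This proves part 3. ∎

## Appendix B: Proofs for Section 4

**Proof of Theorem 4.1.** *Lower bound.* We first remove adaptivity by the classical argument [14]. Given $p$, the coins and the transcript, the posterior of $J$ is Gaussian, with a covariance depending only on the directions used. It is therefore optimal to choose in advance unit directions $v_1(p),\dots,v_k(p)$ minimizing the posterior error, and to output the posterior mean. That mean is linear in the responses, with some coefficients $A_j(p)$. Hence
$$\mathrm{OPT}(k)=\mathbb E\Big\|J^Tp-\sum_jA_jJv_j\Big\|^2+\sigma^2\sum_j\mathbb E\|A_j\|_F^2.\tag{8}$$

Choose $j$ uniformly from $\{1,\dots,k\}$, and put $v=v_j$ and $A=kA_j$. Lemma A.1 gives $vg^T=B+WZ$ with $\mathbb E\|B\|_F^2+\|W\|_F^2\le c$. For fixed $J$, set $\Phi(J)=\mathbb E[AJB]$ and $\Psi(J)=\mathbb E[AJWZ]$. Then
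$$J^T\Theta-\Phi(J)-\Psi(J)=\mathbb E_g\Big[\Big(J^Tp-\sum_jA_jJv_j\Big)g^T\Big].$$
By Bessel's inequality, its mean squared Frobenius norm is at most the first term of (8).

Convexity gives $\|\Phi\|_{\rm sym}\le\mathbb E[\|A\|_F\|B\|_F]$. By (2) and Cauchy–Schwarz, $\|\Psi\|_{\rm sen}^2\le\|W\|_F^2\,\mathbb E\|A\|_F^2$. Therefore
$$\|\Phi\|_{\rm sym}^2+\|\Psi\|_{\rm sen}^2\le c\,\mathbb E\|A\|_F^2=ck\sum_j\mathbb E\|A_j\|_F^2 .$$
Comparing with (8) gives $\mathrm{Val}(ck)\le\mathrm{OPT}(k)$.

*Upper bound.* Take a minimizer $\Phi,\Psi$. Singular value decompositions of the flattenings give representations attaining the two norms.

Sample $s$ with probability $\pi_s\propto\|A_s\|_F\|B_s\|_F$. Call at $B_sg$, which is linear in $p$, and multiply the response by $A_s/\pi_s$. Given $(J,g)$, the result is unbiased for $\Phi(J)g$. Since $\mathbb E\|A_sJB_s\|_F^2\le\kappa\sigma^2\|A_s\|_F^2\|B_s\|_F^2$, its second moment is at most $(1+\kappa)\sigma^2\|\Phi\|_{\rm sym}^2$.

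Likewise, sample $s$ with probability $\pi'_s\propto\|M_s\|_F\|w_s\|$, call at $w_s$ to obtain $y$, and form $M_s(y)g/\pi'_s$. This is unbiased for $\Psi(J)g$, with second moment at most $(1+\kappa)\sigma^2\|\Psi\|_{\rm sen}^2$.

Average $\lceil(1+\kappa)t\rceil$ independent samples of each kind and add the two averages. Squared bias plus variance is at most $\mathrm{Val}(t)$. ∎

**Proof of Proposition 4.2.** Let $X$ be a standard Gaussian $d\times d$ matrix. Let $J$ be block diagonal, with first block $X^T$ and one $d\times1$ block $Xs/\sqrt d$ for each $s\in\{\pm1\}^d$. Take $\sigma=1$ and $p=(g,0)$ with $g\in\mathbb R^d$. Then $J^Tp=(Xg,0)$ has second moment $d^2$, and $\log mn=\Theta(d)$. For unit vectors $a,b$ split along the blocks, the standard deviation of $a^TJb$ is at most $\|a_0\|\|b_0\|+\sum_s\|a_s\||b_s|\le1$. So $\kappa\le1$.

One call along the coordinate $s=\operatorname{sign}(g)$ reduces the mean squared error by $\mathbb E\|g\|_1^2/2\ge d^2/\pi$.

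Now consider a simple procedure. Given $g$ and the coins, the responses and $Xg$ are jointly Gaussian, and the responses have covariance at least $I$ once the directions are normalized. The best decoder therefore reduces the error by at most the sum of the squared Frobenius norms of the cross-covariances. A call along a unit vector $b$ contributes at most
$$\|g\|^2+\sum_sb_s^2\langle s,g\rangle^2.$$
For fixed $b$, this has mean at most $2d$.

Otherwise $b=Bg/\|Bg\|$, and we may assume $\|B\|_F=1$. For $t>0$,
$$\Pr(\|Bg\|^2\le t)\le\sqrt e\ \mathbb Ee^{-\|Bg\|^2/2t}\le\sqrt{et}.$$
Cauchy–Schwarz and the Gaussian tail bound then give
$$\mathbb E\sum_sb_s^2\,\mathbf 1\{\langle s,g\rangle^2>\tau d\}\le\sqrt{et}+\sqrt6\,e^{-\tau/4}/t .$$
With $t=e^{-\tau/6}$, the right side is at most $5e^{-\tau/12}$. Integrating over $\tau\ge0$ shows that the call contributes at most $61d$ on average. Reaching $\mathrm{OPT}(1)$ thus takes at least $d/(61\pi)$ calls. ∎
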